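\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\St}{St}
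\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Critical points of the constrained multiple spherical SK model]{Controllability and the number of critical points of the constrained multiple spherical Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a fixed number $n$ of replicas of the $N$-dimensional spherical Sherrington--Kirkpatrick model, with a prescribed positive definite overlap matrix, positive inverse temperatures, and external fields along one common direction. Belius, Fr\"ober and Ko expressed the ground state energy as a sum of $n$ singular values. We show that the number of critical points is governed by the rank $r$ of a Kalman controllability matrix. If $r=n$, then with probability tending to one there are exactly $2^n$ critical points, the fewest that Morse theory allows, and their energies converge to the signed sums of the singular values. If $r<n$, their number diverges however strong the fields are. When the singular values are distinct we prove that it is $(2^n+o(1))N^{n-r}$ in probability, and we find the limiting law of the energy of a typical critical point.
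\end{abstract}

\maketitle

\section{Introduction}

We count the critical points of the energy of the spherical Sherrington--Kirkpatrick (SK) model with several replicas and constrained overlaps \cite{FPV92,PT07,BFK23}. For one replica the answer is well known. There are $2N$ critical points without external field, and with high probability only two in any fixed non-zero field \cite{CD95,FLD14}. This collapse is called topological trivialization.

If there are $n$ replicas and their fields are parallel, the field term involves only one linear combination of the replicas. One might expect it to pin that combination and leave the other $n-1$ free. We show that the overlap constraint usually passes the field on to all of them, and that a rank condition from linear control theory says exactly how far it is passed on.

To state the results, let $J_{ij}$ be independent standard Gaussians and set
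\[
H_N(\sigma)=\sqrt N\sum_{i,j=1}^N J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\R^N .
\]
Throughout the paper we fix $n\ge1$, a positive definite $n\times n$ matrix $\bQ$ with unit diagonal, inverse temperatures $\beta\in(0,\infty)^n$ and field strengths $h\in\R^n$. We write $\bb=\diag(\beta)$. For $N>n$ and a deterministic unit vector $u\in\R^N$, the energy is
\begin{equation}\label{eq:energy}
f(\bs)=\sum_{k=1}^n\Big(\frac{\beta_k}{N}H_N(\sigma^k)+h_k\,u\cdot\sigma^k\Big)
\quad\text{on the manifold}\quad \{\bs\in\R^{n\times N}:\bs\bs^\T=\bQ\},
\end{equation}
where $\sigma^k$ is the $k$-th row of $\bs$. Let $\Crit_N$ be its set of critical points. Define
\begin{equation}\label{eq:rank}
r=\rank\big[\,h,\ \bb\bQ h,\ \dots,\ (\bb\bQ)^{n-1}h\,\big].
\end{equation}
The equality $r=n$ is Kalman's condition \cite{Kal63} for the system $\dot x=\bb\bQ x+hv$ to be controllable by a scalar input $v$. Next let
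\[
B=\sqrt2\,\bQ^{1/2}\bb\bQ^{1/2},\qquad g=\bQ^{1/2}h,\qquad \cK=\operatorname{span}\{B^jg:j\ge0\}.
\]
Then $\dim\cK=r$, and the matrix $(B^2+gg^\T)^{1/2}$ preserves $\cK$ and $\cK^\perp$. Let $s_1>\dots>s_r$ be its eigenvalues on $\cK$, which are always distinct (see Section \ref{sec:prelim}). Let $s_{r+1},\dots,s_n$ be its eigenvalues on $\cK^\perp$. In this notation \cite[Theorem 1.2]{BFK23} says that $\max f\to s_1+\dots+s_n$ in probability.

Our main result gives the sharp asymptotics of the number of critical points.

\begin{theorem}[Number of critical points]\label{thm:count}
If $s_1,\dots,s_n$ are distinct, then
\[
\lim_{N\to\infty}\frac{|\Crit_N|}{N^{n-r}}=2^n\qquad\text{in probability}.
\]
\end{theorem}

The next theorem shows, with no assumption on the $s_i$, that the landscape is trivial if and only if Kalman's condition holds.

\begin{theorem}[Trivialization]\label{thm:trivial}
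\leavevmode
\begin{enumerate}
\item[(a)] Let $r=n$. There is a $c>0$ such that the following holds with probability tending to one. There are exactly $2^n$ critical points $\bs_\chi$, indexed by $\chi\in\{-1,1\}^n$, and
\[
f(\bs_\chi)=\sum_{i=1}^n\chi_is_i+o(1).
\]
The Hessian at $\bs_\chi$ has exactly $\sum_{i:\chi_i=-1}(N-i)$ positive eigenvalues, and no eigenvalue in $[-c,c]$. In particular $f$ has a unique local maximum.
\item[(b)] Let $r<n$. Then $|\Crit_N|\ge2(N-n+1)$ for every realization of the disorder.
\end{enumerate}
\end{theorem}

The mod $2$ Betti numbers of the manifold in \eqref{eq:energy} sum to $2^n$, so in case (a) the energy is a perfect Morse function. We also determine how the critical values are distributed for general $r$. Let $\mu$ be the semicircle law on $[-2,2]$.

\begin{theorem}[Energy of a typical critical point]\label{thm:energy}
Assume that $s_1,\dots,s_n$ are distinct. Sample the disorder, and then sample $\bs$ uniformly from $\Crit_N$. Then $f(\bs)$ converges in distribution to
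\[
\sum_{i\le r}\chi_is_i+\frac12\sum_{i>r}\omega_is_i ,
\]
where the $\chi_i$ are uniform signs, the $\omega_i$ have law $\mu$, and all are independent.
\end{theorem}

\begin{remark}
For $n=2$ and $Q_{1,2}=q$, Kalman's condition reads
\[
(\beta_2-\beta_1)h_1h_2+q(\beta_2h_1^2-\beta_1h_2^2)\ne0 .
\]
So if $q\neq0$, an arbitrarily weak fixed field on the first replica alone leaves four critical points. On the other hand, two replicas with $q\ge0$, equal temperatures and equal non-zero fields have $(4+o(1))N$ critical points at every field strength. For general $n$, a field on the first replica alone gives $r=n$ whenever $\bQ$ is tridiagonal with all $Q_{k,k+1}\neq0$.
\end{remark}

\begin{remark}
Theorem \ref{thm:count} needs some assumption on the $s_i$. If two of $s_{r+1},\dots,s_n$ coincide, then $f$ is invariant under a free circle action and $\Crit_N$ is infinite. The only other excluded case is $s_i=s_j$ with $i\le r<j$. There we prove only the lower bound (Proposition \ref{prop:LB}).
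\end{remark}

\subsection{Discussion}

The free energy of constrained multiple spherical models was determined in \cite{PT07,Ko20}, and their ground state energy in \cite{AZ22}. Chen \cite{Che26} has recently treated non-convex covariances. For the SK interaction, \cite{BFK23} gives a TAP formula for the free energy and the closed form for $\max f$ quoted above. These works do not count critical points. Our question is prompted by that closed form, and the theorems above give a meaning to each of its $n$ terms.

On the sphere, trivialization of the SK model was observed in \cite{CD95} and analysed in detail in \cite{FLD14}. Mixed $p$-spin models were treated in \cite{Fyo15,BCNS22}. The closest result to ours is that of Huang and Sellke \cite{HS23}, who show that a multi-species model on a product of $n$ spheres has exactly $2^n$ critical points in its strictly super-solvable phase. They assume that each species has a field of its own, and there is no constraint between species. Their phase boundary is given by an inequality, beyond which the expected number of critical points is exponential. In our model one field acts through the constraint, the criterion is algebraic, and the growth is polynomial with an integer exponent.

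The manifold in \eqref{eq:energy} is a Stiefel manifold. The critical points of linear functions on it \cite{Fra65,Ram69} and of the purely quadratic part of $f$ \cite{Bro91} are classical. To our knowledge neither a count for their sum \eqref{eq:energy} nor the role of controllability has appeared before. We do not treat non-parallel fields or $p$-spin interactions.

\subsection{Outline of proof}

In Section \ref{sec:LB} we use that $f$ is invariant under $n-r$ commuting reflections. Morse theory on the quotient gives at least $2^n(N-r)!/(N-n)!$ critical points.

In Section \ref{sec:trivial} we study the Lagrange multiplier of a critical point, which is an $n\times n$ matrix. Its generalized eigenvectors whose eigenvalues lie in the limiting spectrum of the disorder span, asymptotically, a $B$-invariant space orthogonal to $g$. Kalman's condition says that this space is zero. The multiplier is then determined by a symmetric square root of $B^2+gg^\T$, and there are $2^n$ of these. The positive root corresponds to the optimizer found in \cite[Section 5]{BFK23}, whose matrix change of variables we adapt.

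In Section \ref{sec:UB} we prove the matching upper bound for $r<n$ with the Kac--Rice formula. Since we need the exact constant, estimates of the determinant at exponential scale do not suffice. Moreover, the interaction between $\cK$ and $\cK^\perp$ changes the Kac--Rice density by factors of order one. For each of the $n-r$ uncontrolled directions, we show that a factor $|\Theta|$ from the Hessian cancels a factor $|\Theta|^{-1}$ from a Gaussian integral. What remains is the eigenvalue density of the Gaussian orthogonal ensemble (GOE).

\section{Preliminaries}\label{sec:prelim}

The letter $c$ stands for positive constants that depend only on $n,\beta,h,\bQ$ and may differ between occurrences. We write $\langle X,Y\rangle=\Tr(XY^\T)$ and $\Delta(z)=\prod_{a<a'}(z_a-z_{a'})$.

Let $W=(J+J^\T)/\sqrt{2N}$. This is a GOE matrix, with density proportional to $e^{-N\Tr W^2/4}$. The substitution $\bs=\bQ^{1/2}\tau$ turns \eqref{eq:energy} into
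\[
f(\tau)=\tfrac12\Tr(B\tau W\tau^\T)+g^\T\tau u\quad\text{on}\quad\St(n,N)=\{\tau\in\R^{n\times N}:\tau\tau^\T=I\}.
\]
A point $\tau$ is critical if and only if there is a symmetric matrix $L$, its multiplier, with
\begin{equation}\label{eq:crit}
B\tau W+gu^\T=L\tau .
\end{equation}
In that case, for tangent vectors $v$,
\begin{equation}\label{eq:hess}
\nabla^2f[v,v]=-\langle v,Lv-BvW\rangle,\qquad f(\tau)=\tfrac12\Tr L+\tfrac12g^\T\tau u .
\end{equation}

Let $d=n-r$. After an orthogonal change of basis of $\R^n$ we have $\cK=\R^r\times\{0\}$ and
\[
B=A\oplus D,\qquad D=\diag(b_1,\dots,b_d),\qquad b_a=s_{r+a}.
\]
We regard $g$ also as a vector in $\R^r$, and write $x$ for the first $r$ rows of $\tau$ and $y$ for the last $d$. The vector $g$ is cyclic for $A$. That is, $A$ has simple spectrum and no eigenvector orthogonal to $g$. Since $A>0$, it is then cyclic for $A^2$, and hence for $A^2+gg^\T$. This shows that $s_1,\dots,s_r$ are distinct. The symmetric square roots of $A^2+gg^\T$ are therefore the $2^r$ matrices $S_\chi$, $\chi\in\{-1,1\}^r$, where $S_\chi$ has eigenvalues $\chi_is_i$. We set
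\[
K_\chi=S_\chi+AS_\chi^{-1}A .
\]

Suppose that $r=0$ and the $b_a$ are distinct. The symmetry of $L=D\tau W\tau^\T$ forces $L$ to be diagonal. So the critical points are the frames of eigenvectors of $W$, and almost surely
\begin{equation}\label{eq:brockett}
|\Crit_N|=2^dN!/(N-d)!\qquad(r=0).
\end{equation}
Theorems \ref{thm:count} and \ref{thm:energy} then follow from the semicircle law. We therefore assume $r\ge1$ in Sections \ref{sec:trivial} and \ref{sec:UB}.

For any symmetric $L$ and positive definite $B$ there are real numbers $z_j$ and vectors $e_j$ with
\begin{equation}\label{eq:pencil}
Le_j=z_jBe_j,\qquad e_i^\T Be_j=\one_{\{i=j\}},\qquad (L-\lambda B)^{-1}=\sum_j\frac{e_je_j^\T}{z_j-\lambda}.
\end{equation}
We call the $z_j$ the \emph{roots} of $(L,B)$, and we call the pair \emph{gapped} if no root lies in $[-2,2]$.

For $z\notin[-2,2]$ let $m(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$. It satisfies
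\begin{equation}\label{eq:m}
m(z)+\frac1{m(z)}=z,\qquad|m(z)|<1,\qquad\int\frac{d\mu(\lambda)}{(z-\lambda)(z'-\lambda)}=\frac{m(z)m(z')}{1-m(z)m(z')} .
\end{equation}
Its limit at $\omega\in[-2,2]$ from the lower half-plane is $\zeta(\omega)=\omega/2+\ii\sqrt{1-\omega^2/4}$. We put $\zeta(\omega)=\pm1$ for $\pm\omega>2$.

The spectral measure $\nu$ of a pair $(W,u)$ is defined by $\int\varphi\,d\nu=u^\T\varphi(W)u$. A deterministic sequence of pairs of growing dimension is \emph{regular} if $\limsup\|W\|\le2$, and both $\nu$ and the empirical spectral measure of $W$ converge weakly to $\mu$. Here $u$ need not be exactly a unit vector. For the GOE these conditions hold in probability. So there are $\varepsilon_N\to0$ such that the event
\[
\cE_N=\{\|W\|\le2+\varepsilon_N,\text{ and both measures are within L\'evy distance $\varepsilon_N$ of }\mu\}
\]
has probability tending to one. A limit that holds along every regular sequence holds uniformly on $\cE_N$, and we use this without further comment.

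\section{Lower bound}\label{sec:LB}

The following proposition contains Theorem \ref{thm:trivial}(b) and the lower bound in Theorem \ref{thm:count}.

\begin{proposition}[Topological lower bound]\label{prop:LB}
Let $N>n$. If $d\ge1$, then $|\Crit_N|\ge2(N-n+1)$ for every $W$. If $b_1,\dots,b_d$ are distinct, then almost surely $f$ is a Morse function and
\[
|\Crit_N|\ge2^n\frac{(N-r)!}{(N-n)!}.
\]
\end{proposition}

We first check the Morse property.

\begin{lemma}\label{lem:morse}
If $b_1,\dots,b_d$ are distinct, then $f$ is almost surely Morse. If $B$ has simple spectrum, then for each $\tau$ the affine map $W\mapsto\nabla f(\tau)$ is onto the tangent space.
\end{lemma}

\begin{proof}
Let $v$ be a tangent vector at $\tau$ that is orthogonal to all derivatives of $\nabla f(\tau)$ with respect to $W$. Then $v^\T B\tau+\tau^\T Bv=0$. Multiplying on the right by $I-\tau^\T\tau$ shows that $v=\Omega\tau$, where $\Omega$ is antisymmetric because $v$ is tangent. The equation then becomes $B\Omega=\Omega B$. If $B$ has simple spectrum this forces $\Omega=0$, which proves the second claim.

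For the first claim, let $(W,u)$ range over the open set of full measure on which the unit vector $u$ is cyclic for $W$. Let $\tau$ be critical. Then $u$ is not in the row space of $\tau$, for otherwise \eqref{eq:crit} would make that space $W$-invariant. Suppose that $v=\Omega\tau$ is also orthogonal to all derivatives with respect to $u$. Then $\tau^\T\Omega g$ is a multiple of $u$, so $\Omega g=0$. Hence $\Omega$ vanishes on $\cK$. On $\cK^\perp$ it is antisymmetric and commutes with $D$, so it vanishes there too.

By the parametric transversality theorem, $f$ is Morse for almost every $(W,u)$. By rotational invariance of the GOE, it is almost surely Morse for each fixed $u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LB}]
The group $\{-1,1\}^d$ acts freely on $\St(n,N)$ by changing the signs of the rows of $y$, and it preserves $f$.

Consider the sign change of the last row. Fixing the other rows gives an invariant sphere $S^{N-n}$ on which it acts antipodally. So $\St(n,N)$ has Krasnoselskii genus at least $N-n+1$. By the Lusternik--Schnirelmann theorem, an invariant smooth function has at least that many pairs of critical points.

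The quotient $\St(n,N)/\{-1,1\}^d$ is obtained from $\St(r,N)$ by successively forming the projectivizations of vector bundles of ranks $N-r,\dots,N-n+1$. The mod $2$ Betti numbers of $\St(r,N)$ sum to $2^r$. By the Leray--Hirsch theorem, each projectivization multiplies this sum by the rank (see \cite[Sections 3.D and 4.D]{Hat02}). The Morse inequalities therefore give at least $2^r(N-r)!/(N-n)!$ critical points on the quotient. Each has $2^d$ preimages.
\end{proof}

\section{Trivialization}\label{sec:trivial}

This section is deterministic. Its goal is the next proposition, which for $r=n$ gives Theorem \ref{thm:trivial}(a).

\begin{proposition}[The controllable part]\label{prop:trivial}
Let $(W,u)$ be a regular sequence, with $W$ of size $N$, and let
\[
f_0(x)=\tfrac12\Tr(AxWx^\T)+g^\T xu,\qquad x\in\St(r,N).
\]
For large $N$ the function $f_0$ has exactly $2^r$ critical points $x_\chi$, $\chi\in\{-1,1\}^r$. The multiplier of $x_\chi$ tends to $K_\chi$, and $f_0(x_\chi)\to\sum_i\chi_is_i$. The Hessian at $x_\chi$ has $\sum_{i:\chi_i=-1}(N-i)$ positive eigenvalues, and its inverse has norm at most $c$.
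\end{proposition}

\subsection{The limiting equation}

The constraint $xx^\T=I$ will become the equation $\Phi(K)=I$ of the next lemma.

\begin{lemma}\label{lem:limit}
Let $A$ be any positive definite matrix and $C$ any symmetric matrix. For symmetric $K$ with $(K,A)$ gapped, set
\[
R_\lambda=(K-\lambda A)^{-1},\qquad G=G(K)=\int R_\lambda\,d\mu(\lambda),\qquad\Phi(K)=\int R_\lambda CR_\lambda\,d\mu(\lambda).
\]
Then $G$ is invertible and $K=G^{-1}+AGA$. Moreover, $\Phi(K)=I$ if and only if $G^{-2}=A^2+C$. If this holds and $A^2+C$ has simple spectrum, then the derivative $\Phi'(K)$ is invertible on the space of symmetric matrices.
\end{lemma}

\begin{proof}
Apply \eqref{eq:pencil} to $(K,A)$ and write $m_j=m(z_j)$. Then $G=\sum_jm_je_je_j^\T$ and $GAe_j=m_je_j$. So the first claim follows from $z_j=m_j^{-1}+m_j$. By \eqref{eq:m},
\[
\Phi(K)=\sum_{i,j}\frac{m_im_j}{1-m_im_j}\,(e_i^\T Ce_j)\,e_ie_j^\T .
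\]
Comparing coefficients of $e_ie_j^\T$ shows that $\Phi(K)$ is the unique solution of
\begin{equation}\label{eq:stein}
\Phi=G(A\Phi A+C)G .
\end{equation}
This gives the second claim.

Now let $\Phi(K)=I$ and $\Phi'(K)[\dot K]=0$. Differentiating \eqref{eq:stein} gives $\dot GG^{-1}+G^{-1}\dot G=0$. No two eigenvalues of $G^{-1}$ sum to zero, because their squares are distinct and non-zero. Hence $\dot G=0$, and then $\dot K=0$ by the first claim.
\end{proof}

Controllability ensures that each of the $2^r$ square roots gives a solution.

\begin{lemma}\label{lem:roots}
For each $\chi$, all roots $\rho$ of $(S_\chi,A)$ satisfy $|\rho|>1$. The pair $(K_\chi,A)$ has the same vectors $e_j$, with roots $\rho+\rho^{-1}$. It is gapped, and $G(K_\chi)=S_\chi^{-1}$.
\end{lemma}

\begin{proof}
Write $S=S_\chi$ and let $Se=\rho Ae$ with $e\ne0$. Then
\[
\rho^2|Ae|^2=|Se|^2=|Ae|^2+(g\cdot e)^2,
\]
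so $|\rho|\ge1$. If $\rho=\pm1$, then $g\cdot e=0$, and therefore $S(Ae)=\rho S^2e=\rho A(Ae)$. Thus $\ker(S-\rho A)$ is a non-zero $A$-invariant space orthogonal to $g$. This is impossible, since $g$ is cyclic. Finally, $K_\chi e=(\rho+\rho^{-1})Ae$ and $m(\rho+\rho^{-1})=\rho^{-1}$.
\end{proof}

\subsection{Location of the multipliers}

We now show that no other limits occur. The lemma allows $d\ge1$, as needed in Section \ref{sec:UB}.

\begin{lemma}\label{lem:locate}
Assume that $s_1,\dots,s_n$ are distinct. Along a regular sequence, let $\tau=(x,y)$ be critical points with multipliers $L$. Then $yu\to0$, and every limit point of $L$ has the form $K_\chi\oplus L'$. The same holds if the $b_a$ depend on $N$ and tend to $s_{r+a}$.
\end{lemma}

\begin{proof}
The multipliers are bounded by \eqref{eq:crit}. Passing to a subsequence, we may assume that $L$ and the $z_j,e_j$ of \eqref{eq:pencil} converge. Put $w_j=\tau^\T Be_j$ and $g_j=g\cdot e_j$. Then
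\begin{equation}\label{eq:w}
(z_j-W)w_j=g_ju,\qquad w_i\cdot w_j=e_i^\T B^2e_j,\qquad\tau=\sum_je_jw_j^\T .
\end{equation}
Call $j$ inner if $\lim z_j\in[-2,2]$, and outer otherwise. For every $\varepsilon>0$, the first identity in \eqref{eq:w} implies
\[
g_j^2\int\frac{d\nu(\lambda)}{(z_j-\lambda)^2+\varepsilon}\le|w_j|^2\le c,\qquad
|u\cdot w_j|\le c\,\nu([z_j-\varepsilon,z_j+\varepsilon])^{1/2}+\frac{c|g_j|}{\varepsilon}.
\]
The measure $\mu$ has no atoms, and $\int(z-\lambda)^{-2}d\mu(\lambda)=\infty$ for all $z\in[-2,2]$, including the endpoints. Hence $g_j\to0$ and $u\cdot w_j\to0$ for inner $j$. For $i$ inner and $j$ outer it follows that
\[
(z_i-z_j)\,e_i^\T B^2e_j=g_i\,u\cdot w_j-g_j\,u\cdot w_i\to0 .
\]

From now on $L,B,z_j,e_j$ denote the limits. Let $\mathcal V$ be the span of the inner $e_i$. It consists of the vectors orthogonal to $Be_j$ for all outer $j$. So the last display says that $\mathcal V$ is $B$-invariant. It is then $L$-invariant as well, and the outer $e_j$ span $\mathcal V^\perp$. Since $\mathcal V\perp g$, we have $\mathcal V\subset\cK^\perp$.

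On $\mathcal V^\perp$ the pair $(L,B)$ is gapped. Define $\Phi$ for this pair, with $C=gg^\T$. For outer $i,j$, taking limits in \eqref{eq:w} gives
\[
e_i^\T B^2e_j=g_ig_j\int\frac{d\mu(\lambda)}{(z_i-\lambda)(z_j-\lambda)}=(Be_i)^\T\Phi(L)(Be_j).
\]
Thus $\Phi(L)=I$. By Lemma \ref{lem:limit}, on $\mathcal V^\perp$ we have $L=S+BS^{-1}B$ for a symmetric square root $S$ of $B^2+gg^\T$.

Suppose that $\mathcal V\ne\cK^\perp$. Then $\mathcal V^\perp\cap\cK^\perp$ contains an eigenvector $v$ of $B$. Since $S^2$ has simple spectrum, $Sv=\pm Bv$, and so $Lv=\pm2Bv$. This contradicts the gap. Hence $\mathcal V=\cK^\perp$ and $S=S_\chi$ for some $\chi$. Finally, all limit points of $\tau u=\sum_je_j(u\cdot w_j)$ lie in $\mathcal V^\perp=\cK$, so $yu\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trivial}]
Fix $\chi$, write $S=S_\chi$, and take $C=gg^\T$. Let $K$ lie in a small fixed neighborhood of $K_\chi$. By Lemma \ref{lem:roots}, the operator
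\[
\cH_0V=KV-AVW,\qquad V\in\R^{r\times N},
\]
has a bounded inverse for large $N$. The Lagrange equation $\cH_0x=gu^\T$ then determines $x$, and the constraint $xx^\T=I$ reads
\begin{equation}\label{eq:phi}
\Phi_N(K):=\int\phi(\lambda)\phi(\lambda)^\T d\nu(\lambda)=I,\qquad\phi(\lambda)=(K-\lambda A)^{-1}g .
\end{equation}
By regularity, $\Phi_N\to\Phi$ in $C^1$ near $K_\chi$. By Lemmas \ref{lem:limit} and \ref{lem:roots}, $\Phi(K_\chi)=I$ and $\Phi'(K_\chi)$ is invertible. The inverse function theorem shows that, for large $N$, equation \eqref{eq:phi} has exactly one solution near $K_\chi$, and that this solution tends to $K_\chi$. The $K_\chi$ are distinct, since $G(K_\chi)=S_\chi^{-1}$. Lemma \ref{lem:locate} with $d=0$ shows that there are no other critical points. By \eqref{eq:hess},
\[
f_0(x_\chi)\to\tfrac12\Tr(S+AS^{-1}A)+\tfrac12g^\T S^{-1}g=\Tr S .
\]

It remains to study the Hessian, which is the restriction of the form $-\cH_0$ to the tangent space $\mathcal T$ at $x=x_\chi$. The normal space is $\mathcal T^\perp=\{Yx:Y=Y^\T\}$. The restriction of the form $\cH_0^{-1}$ to it is
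\begin{equation}\label{eq:q}
q_N(Y)=\langle Yx,\cH_0^{-1}(Yx)\rangle=-\tfrac12\langle Y,\Phi_N'(K)[Y]\rangle\ \longrightarrow\ q(Y)=-\tfrac12\langle Y,\Phi'(K_\chi)[Y]\rangle .
\end{equation}
The map $\Phi'(K_\chi)$ is self-adjoint and invertible, so $q$ is non-degenerate.

To find the signature of $q$, replace $(A,C,K_\chi)$ by
\[
(tA,\ S^2-t^2A^2,\ S+t^2AS^{-1}A),\qquad t\in(0,1].
\]
The roots become $\rho/t+t/\rho$ and $G$ remains $S^{-1}$. So $q$ stays non-degenerate, by Lemma \ref{lem:limit}. As $t\to0$ it tends to $\Tr(YS^{-1}Y)$. The eigenvalues of this form are $(\chi_i/s_i+\chi_j/s_j)/2$ for $i\le j$, and each has the sign of $\chi_j$. Hence $q$ has $\sum_{j:\chi_j=-1}j$ negative eigenvalues.

For each eigenvalue $\lambda$ of $W$, the matrix $K-\lambda A$ has the signature of $S$, by Lemma \ref{lem:roots}. So $\cH_0$ has $N|\{j:\chi_j=-1\}|$ negative eigenvalues. Since $q_N$ is non-degenerate, $\R^{r\times N}=\mathcal T\oplus\cH_0^{-1}\mathcal T^\perp$, and the two summands are orthogonal for the form $\cH_0$. Subtracting the two counts gives the stated number of positive eigenvalues of the Hessian. Finally, if $\Pi_0$ is the projection onto $\mathcal T^\perp$, then the compression of $\cH_0$ to $\mathcal T$ has inverse $\cH_0^{-1}-\cH_0^{-1}\Pi_0^\T q_N^{-1}\Pi_0\cH_0^{-1}$. This is bounded.
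\end{proof}

\section{Upper bound}\label{sec:UB}

In this section $r,d\ge1$ and $s_1,\dots,s_n$ are distinct. The Kac--Rice formula requires $B$ to have simple spectrum, which can fail because $s_{r+a}$ may be an eigenvalue of $A$. We therefore let the $b_a$ depend on $N$, and assume that
\begin{equation}\label{eq:perturb}
b_a\to s_{r+a},\qquad\delta_a:=\det(b_a-A)\ne0 .
\end{equation}
No lower bound on $|\delta_a|$ is assumed. The perturbation is removed at the end of the section.

By Lemma \ref{lem:locate}, on $\cE_N$ the upper left block of each multiplier is $K_\chi+o(1)$ for some $\chi$. We call $\chi$ the \emph{type} of the critical point. Let $\omega(\tau)\in\R^d$ be the diagonal of $yWy^\T$, and set
\[
\cN(\chi,\psi)=\frac{\one_{\cE_N}}{(2N)^d}\sum_{\tau\text{ critical of type }\chi}\psi(\omega(\tau)).
\]

\begin{proposition}[Sharp upper bound]\label{prop:UB}
For every $\chi$ and every continuous $\psi:\R^d\to[0,1]$,
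\[
\limsup_{N\to\infty}\E\,\cN(\chi,\psi)\le\int\psi\,d\mu^{\otimes d}.
\]
\end{proposition}

We fix $\chi$ and write $S=S_\chi$. Subsection \ref{sub:poly} gives estimates on characteristic polynomials. Subsections \ref{sub:KR} and \ref{sub:det} express the Kac--Rice density in terms of them, and Subsection \ref{sub:end} evaluates the integral.

\subsection{Characteristic polynomials}\label{sub:poly}

Let $M=N-d$, let $W'$ be an $M\times M$ principal submatrix of $W$, and fix a non-zero $u'\in\R^M$. In the Gram--Schmidt basis of $u',W'u',\dots$ the matrix $W'$ is tridiagonal. Let $P_j$ be the characteristic polynomial of what remains after deleting its first $j$ rows and columns, and put
\[
F_j(z)=P_j(z)e^{-Nz^2/4}.
\]
If $\nu'$ is the spectral measure of $(W',u')$, then Cramer's rule gives
\begin{equation}\label{eq:cramer}
\int\frac{d\nu'(\lambda)}{z-\lambda}=|u'|^2\frac{P_1(z)}{P_0(z)}.
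\end{equation}

By the tridiagonal model of the GOE \cite{Tro84,DE02}, $P_j$ has the law of the characteristic polynomial of a principal submatrix of $W$ of size $M-j$. As in \cite{ABC13}, we view its arguments as additional eigenvalues. The joint eigenvalue density gives
\begin{equation}\label{eq:palm}
|\Delta(z)|\,\E\prod_{a=1}^d|F_j(z_a)|=Z_j\,p_j(z),\qquad z\in\R^d .
\end{equation}
Here $p_j$ is the joint density of $d$ eigenvalues, drawn without replacement, of a principal submatrix of size $N-j$. The constant is $Z_j=\mathcal Z_{N-j}/\mathcal Z_{N-j-d}$, where $\mathcal Z_k=\int_{\R^k}|\Delta(\lambda)|e^{-N|\lambda|^2/4}d\lambda$. By Mehta's integral, $\mathcal Z_k/\mathcal Z_{k-1}$ is an absolute constant times $(2/N)^{k/2}\Gamma(1+k/2)$. Together with the semicircle law this shows that, for fixed $j$,
\begin{equation}\label{eq:Z}
Z_j/Z_0\to1,\qquad p_j(z)\,dz\to\mu^{\otimes d}\text{ weakly}.
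\end{equation}

The next bound will control the regions where two of the $\omega_a$ are close, or one is near a spectral edge. For $\omega\in[-4,4]^d$ let
\[
\cM(\omega)=\prod_{a<a'}\Big(|\omega_a-\omega_{a'}|+\frac1N\Big)\prod_a\ \sup_{z\in\R,\,|z-\omega_a|\le1/N}\big(|F_0(z)|+|F_1(z)|\big).
\]
Let $k_N(\lambda)=\pi^{-1}N/(1+N^2\lambda^2)$ and $\tilde p=k_N^{\otimes d}*p_0$. This probability density also converges weakly to $\mu^{\otimes d}$.

\begin{lemma}[Maximal bound]\label{lem:max}
We have $\E\,\cM(\omega)\le cZ_0\,\tilde p(\omega)$ for all $\omega\in[-4,4]^d$.
\end{lemma}

\begin{proof}
Let $\mathbb D_a(\varrho)$ be the disc with center $\omega_a+10a\ii/N$ and radius $\varrho/N$. Since $P_j$ has real zeros, $|F_j(z)|\le|F_j(z+10a\ii/N)|$ for real $z$. By subharmonicity, the $a$-th supremum in $\cM$ is at most $c$ times the average of $|F_0|+|F_1|$ over $\mathbb D_a(2)$.

Condition on the eigenvalues $\lambda_i$ of $W'$, and let $w\in\mathbb D_a(2)$. By \eqref{eq:cramer}, $P_1(w)/P_0(w)=\sum_iU_i^2/(w-\lambda_i)$ with $U$ uniform on the unit sphere. Its mean is $\bar m=P_0'(w)/(MP_0(w))$. Write $U$ as a Gaussian vector divided by its norm, which is independent of $U$. The moment inequality for independent sums then bounds the $L^d$ norm of the fluctuation by
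\[
\frac cM\Big(\sum_i|w-\lambda_i|^{-2}\Big)^{1/2}=c\Big(\frac{|\Im\bar m|}{M\Im w}\Big)^{1/2}\le c(1+|\bar m|).
\]
By Cauchy's estimate, $|F_0(w)|(1+|\bar m|)\le c\sup_{\mathbb D_a(3)}|F_0|$. Also, points of $\mathbb D_a(3)$ and $\mathbb D_{a'}(3)$ are at distance comparable to $|\omega_a-\omega_{a'}|+1/N$ when $a\ne a'$. H\"older's inequality therefore gives
\begin{equation}\label{eq:max1}
\E[\cM(\omega)\mid(\lambda_i)]\le c\sup_{w\in\prod_a\mathbb D_a(3)}\Big|\Delta(w)\prod_aF_0(w_a)\Big| .
\end{equation}

We return to the real line by an argument of Plancherel--P\'olya type. Let $F(w)=P(w)e^{-Nw^2/4}$, where $P$ is any complex polynomial of degree at most $N$. Expanding in Legendre polynomials gives $|P(w)|\le(c(1+|w|))^N\int_{-1}^1|P|$. Hence, for a large enough absolute constant $c_0$,
\[
|F(w)e^{\ii c_0Nw}|\le e^{-N}\int_{-1}^1|F|\qquad\text{on the line }\Im w=1 .
\]
Apply the maximum principle in the strip $0\le\Im w\le1$. It shows that $|F(w)e^{\ii c_0Nw}|$ is at most the half-plane Poisson integral of $|F|$ plus $e^{-N}\int_{-1}^1|F|$. Consequently
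\[
|F(w)|\le c\int_\R k_N(\omega_a-\lambda)|F(\lambda)|\,d\lambda\qquad\text{for }w\in\mathbb D_a(3).
\]
The polynomial $\Delta(w)\prod_aP_0(w_a)$ has degree less than $N$ in each variable. So we may apply this bound to \eqref{eq:max1} one variable at a time. Taking expectations and using \eqref{eq:palm} finishes the proof.
\end{proof}

The Hessian will involve linear combinations of $F_0$ and $F_1$, to which \eqref{eq:palm} does not apply. We use the rotation of the Pr\"ufer phase to replace them by a single $F_j$.

\begin{lemma}\label{lem:phase}
For $a\le d$, let $\Theta_a:(-2,2)\to\mathbb C\setminus\{0\}$ be continuous, and write $\Theta_a=\alpha_{a,0}+\alpha_{a,1}\zeta$ with real $\alpha_{a,0},\alpha_{a,1}$. Let $\varepsilon>0$. For almost every $\omega\in(-2,2)^d$ there are an integer $j\ge0$ and a neighborhood of $\omega$ on which
\[
\prod_a|(\alpha_{a,0}F_0+\alpha_{a,1}F_1)(z_a)|\le\prod_a|\Theta_a(z_a)F_j(z_a)|+\varepsilon\prod_a\big(|F_0(z_a)|+|F_1(z_a)|\big)
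\]
for large $N$, along every regular sequence $(W',u')$.
\end{lemma}

\begin{proof}
The moments of $\nu'$ converge to those of $\mu$. So each fixed diagonal entry of the tridiagonal matrix tends to $0$, and each fixed off-diagonal entry tends to $1$. The three-term recurrence reads $P_j=(z+o(1))P_{j+1}-(1+o(1))P_{j+2}$, and its limit is solved by $\zeta(z)^j$. Write $\zeta^j=\pi_{j,0}+\pi_{j,1}\zeta$ with real $\pi_{j,0},\pi_{j,1}$. Then for fixed $j$, uniformly on $(-2,2)$,
\[
F_j=\pi_{j,0}F_0+\pi_{j,1}F_1+o(|F_0|+|F_1|).
\]
By Kronecker's theorem, for almost every $\omega$ the points $(\zeta(\omega_a)^j)_{a\le d}$, $j\ge0$, are dense in the torus. Choose $j$ such that $\zeta(\omega_a)^j$ is close enough to $\Theta_a(\omega_a)/|\Theta_a(\omega_a)|$ for all $a$. The claim follows by continuity.
\end{proof}

\subsection{The Kac--Rice formula}\label{sub:KR}

Given $y$, choose an orthonormal basis of $\R^N$ that ends with the rows of $y$. In this basis, with $v$ a tangent vector at $\tau$,
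\[
W=\begin{pmatrix}W'&\Xi\\ \Xi^\T&W''\end{pmatrix},\quad
u=\begin{pmatrix}u'\\ \gamma\end{pmatrix},\quad
\tau=\begin{pmatrix}x&0\\0&I\end{pmatrix},\quad
v=\begin{pmatrix}\dot x&-x\eta^\T\\ \eta&\Omega\end{pmatrix}.
\]
Here $x\in\St(r,M)$, $\dot x$ is tangent at $x$, $\eta\in\R^{d\times M}$, and $\Omega$ is antisymmetric. We use the metric $|\dot x|^2+|\eta|^2+\sum_{a<a'}\Omega_{aa'}^2$, for which $\tau\mapsto y$ is a Riemannian submersion.

Let $f_0$ be the function of Proposition \ref{prop:trivial} for the pair $(W',u')$. Write $\eta_a$ for the rows of $\eta$ and $\Xi_a$ for the columns of $\Xi$. Then
\begin{equation}\label{eq:grad}
df[v]=df_0[\dot x]+\sum_a\eta_a\cdot\big((b_a-x^\T Ax)\Xi_a-\gamma_ax^\T g\big)+\sum_{a<a'}(b_a-b_{a'})W''_{aa'}\Omega_{aa'} .
\end{equation}
So $\tau$ is critical if and only if $x$ is critical for $f_0$ and
\begin{equation}\label{eq:cond}
W''=\diag(\omega),\qquad\Xi_a=x^\T\xi_a,\quad\text{where}\quad\xi_a=t_a\adj(b_a-A)g,\quad t_a=\gamma_a/\delta_a .
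\end{equation}
Here $\adj$ is the adjugate. If $K$ is the multiplier of $x$, then the multiplier of $\tau$ is
\[
L=\begin{pmatrix}K&\ell\\ \ell^\T&DW''\end{pmatrix},\qquad\ell=(b_1\xi_1,\dots,b_d\xi_d).
\]

The pair $(\det(b-A),\adj(b-A)g)$ is non-zero for every real $b$. Indeed, if $b$ is an eigenvalue of $A$, then $\adj(b-A)$ is a non-zero multiple of the projection onto an eigenvector, and that eigenvector is not orthogonal to $g$. On $\cE_N$, Lemma \ref{lem:locate} gives $\ell\to0$ and $\gamma\to0$ at all critical points. It follows that, uniformly,
\begin{equation}\label{eq:good}
(W',u')\text{ is regular},\qquad|t|=o(1),\qquad\max_a|\omega_a|\le2+o(1).
\end{equation}
We fix deterministic rates in these three conditions for which they are implied by $\cE_N$, and write $\one_*$ for their indicator. Under \eqref{eq:good}, Proposition \ref{prop:trivial} shows that a critical point of type $\chi$ must have $x=x_\chi$, and that $\nabla^2f_0$ is invertible there.

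We now apply the Kac--Rice formula \cite[Chapter 6]{AW09}. For a weight $\Psi(\tau,W)\ge0$ it states that
\[
\E\sum_{\tau\text{ critical}}\Psi=\int p_{\nabla f(\tau)}(0)\,\E\big[\Psi\,|\det\nabla^2f(\tau)|\ \big|\ \nabla f(\tau)=0\big]\,d\tau,
\]
where $p_{\nabla f(\tau)}$ is the density of the gradient. By Lemma \ref{lem:morse}, in our setting this is the coarea formula on the manifold $\{(\tau,W):\nabla f(\tau)=0\}$. So it holds for all measurable weights.

The three terms of \eqref{eq:grad} depend on the independent blocks $W'$, $\Xi$, $W''$. Up to a constant depending only on $N$ and $d$, the density at zero of the last two is
\[
|\Delta(b)|^{-1}\prod_ab_a^{r-M}|\delta_a|^{-1}e^{-N|\xi_a|^2/2}.
\]
The Kac--Rice formula for $f_0$ turns the integral over $x$ back into a sum over the critical points of $f_0$, of which only $x_\chi$ contributes. We obtain
\begin{equation}\label{eq:KR}
\E\,\cN(\chi,\psi)\le\frac{C_N}{(2N)^d}\,\E\int_{\R^d}\one_*\,\psi(\omega)\,\mathcal J\,e^{-N|\omega|^2/4}\prod_a\frac{e^{-N|\xi_a|^2/2}}{|\delta_a|}\,d\omega,
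\end{equation}
where the expectation is over $W'$ and an independent uniform $y$, and
\[
\mathcal J=\frac{|\det\nabla^2f(\tau)|}{|\det\nabla^2f_0(x)|\,|\Delta(b)|\prod_ab_a^{M-r}}
\]
is evaluated at $x=x_\chi$ and \eqref{eq:cond}.

The constant $C_N$ depends only on $N$ and $d$. To identify it, do the same computation with $r=0$, $\psi=1$ and no indicator. It is then an equality, with $\mathcal J=|\Delta(\omega)|\prod_a|P_0(\omega_a)|$. So \eqref{eq:brockett} and \eqref{eq:palm} give
\begin{equation}\label{eq:CN}
C_NZ_0=2^dN!/(N-d)!\le(2N)^d .
\end{equation}

\subsection{The determinant}\label{sub:det}

By Lemma \ref{lem:roots}, the matrix $\bar\zeta S-A$ is invertible whenever $|\zeta|=1$. The following identity is the reason for the cancellation described in the outline.

\begin{lemma}\label{lem:theta}
Let $b>0$, $|\zeta|=1$, $\delta=\det(b-A)$ and $\xi=\adj(b-A)g$. Set
\[
\Theta=\det\big(b-A+gg^\T(\bar\zeta S-A)^{-1}\big).
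\]
Then
\[
|\Theta|^2=\delta^2+|\xi|^2+2b\Re\,\xi^\T(\bar\zeta S-A)^{-1}\xi .
\]
If $b\notin\{s_1,\dots,s_r\}$, then $\Theta\ne0$.
\end{lemma}

\begin{proof}
Let $w=(\bar\zeta S-A)^{-1}\xi$. The matrix determinant lemma gives $\Theta=\delta+g^\T w$. Since $\bar\zeta Sw=Aw+\xi$ and $gg^\T=S^2-A^2$,
\[
|g^\T w|^2=|Sw|^2-|Aw|^2=|\xi|^2+2\Re\,\xi^\T Aw .
\]
Now expand $|\delta+g^\T w|^2$ and use $A\xi+\delta g=b\xi$. This proves the identity.

If $\Theta=0$, then
\[
b\xi=A\xi-(S^2-A^2)w=-(\zeta S-A)\bar\zeta Sw .
\]
As $\xi$ is real, we also have $\xi=(\zeta S-A)\bar w$. Hence $b\bar w=-\bar\zeta Sw$. Combining this with its complex conjugate gives $S^2w=b^2w$. If $b\notin\{s_1,\dots,s_r\}$, it follows that $w=0$, and so $\xi=0$ and $\delta=0$. We saw above \eqref{eq:good} that this is impossible.
\end{proof}

Let $\Theta_a(\omega)$ be the value of $\Theta$ at $b=s_{r+a}$ and $\zeta=\zeta(\omega)$. It is continuous and bounded away from zero. Define $\alpha_{a,0},\alpha_{a,1}$ from it as in Lemma \ref{lem:phase}, and let $\mathcal O=\{\omega\in(-2,2)^d:\Delta(\omega)\ne0\}$.

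\begin{lemma}[Kac--Rice density]\label{lem:det}
Under \eqref{eq:good} there is a $z\in\R^d$ with $|z-\omega|\le c|t|^2$ such that, for almost every $\omega$,
\[
\mathcal J\,e^{-N|\omega|^2/4}\prod_ae^{-N(|\xi_a|^2+\gamma_a^2)/2}
=\exp\Big(-\frac N2\sum_a\big(|\Theta_a(\omega_a)|^2+o(1)\big)t_a^2\Big)\,|\mathcal P|,
\]
where $\mathcal P=\sum_{\iota\in\{0,1\}^d}c_\iota\prod_aF_{\iota_a}(z_a)$ and
\begin{equation}\label{eq:coef1}
|c_\iota|\le c\prod_{a<a'}\big(|\omega_a-\omega_{a'}|+|t|^2\big).
\end{equation}
Moreover, uniformly for $\omega$ in compact subsets of $\mathcal O$,
\begin{equation}\label{eq:coef2}
c_\iota=\Delta(\omega)\prod_a\alpha_{a,\iota_a}(\omega_a)+o(1),\qquad\frac{\partial z}{\partial\omega}=I+o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a determinant of bounded size.}
Let $V\in\R^{n\times M}$ consist of the first $M$ columns of $v$, and let $v_1,\dots,v_d$ be the remaining columns. Set $\cH V=LV-BVW'$ and $X=Vx^\T$. By \eqref{eq:hess} and \eqref{eq:cond},
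\[
-\nabla^2f[v,v]=\langle V,\cH V\rangle+\sum_av_a^\T(L-\omega_aB)v_a-2\sum_av_a^\T BX\xi_a .
\]
The vector $v_a$ consists of minus row $r+a$ of $X$, followed by column $a$ of $\Omega$. So the two sums are a quadratic form in $(X,\Omega)$. Its blocks $T_{11}$, $T_{12}=T_{21}^\T$, $T_{22}$ have the following properties:
\begin{itemize}
\item $T_{22}$ is diagonal, with entries $(b_a-b_{a'})(\omega_a-\omega_{a'})$;
\item $T_{12}=O(|t|)$;
\item up to $O(|t|)$, the operator $T_{11}$ annihilates the first $r$ rows of $X$ and multiplies row $r+a$ by $K-\omega_aA$.
\end{itemize}
The only constraint on $V$ is $\Pi X=0$, where $\Pi X$ is the symmetric part of the top $r\times r$ block of $X$.

Up to sign, the determinant of a form restricted by orthonormal linear constraints equals the determinant of its matrix bordered by those constraints. For almost every $\omega$ the operator $\cH$ is invertible, and we multiply the first block row of the bordered matrix by $\cH^{-1}$. The result acts as the identity on $\{V:Vx^\T=0\}$. Writing $\cG X=(\cH^{-1}(Xx))x^\T$, we get
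\begin{equation}\label{eq:border}
|\det\nabla^2f|=|\det\cH|\,|\mathcal Q|,\qquad
\mathcal Q=\det\begin{pmatrix}I+\cG T_{11}&\cG T_{12}&\cG\Pi^\T\\T_{21}&T_{22}&0\\ \Pi&0&0\end{pmatrix}.
\end{equation}
In the same way $|\det\nabla^2f_0|=|\det\cH_0|\,|\det q_N|$, with $\cH_0$ and $q_N$ defined for $(W',u')$. By \eqref{eq:q}, $|\det q_N|$ has a positive limit.

\emph{Step 2: the large determinants.}
Let $\kappa_j$ and $e_j^0$, $j\le r$, be the roots and vectors of $(K,A)$. The roots of $(L,B)$ are the eigenvalues of the symmetric matrix $\Lambda$ obtained from $\Lambda_0=\diag(\kappa,\omega)$ by putting $\sqrt{b_a}\,e_j^0\cdot\xi_a$ in positions $(j,r+a)$ and $(r+a,j)$.

An off-diagonal block perturbation moves the ordered eigenvalues by at most its squared norm divided by the distance between the spectra of the diagonal blocks \cite{Mat98}. Here that distance is bounded below. So the eigenvalues of $\Lambda$ can be labelled as $\tilde\kappa_j=\kappa_j+O(|t|^2)$ and $z_a=\omega_a+O(|t|^2)$. On compact subsets of $\mathcal O$ the $z_a$ are uniformly separated. Since $K$ and $\xi_a$ do not depend on $\omega$, first order perturbation theory gives $\partial z/\partial\omega=I+o(1)$ there.

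Define $\varphi(z)=z^2/4$ near $[-2,2]$, and $\varphi(z)=N^{-1}\log|P_0(z)|$ near the $\kappa_j$. The determinant of $\cH$ is the product of $\det(L-\lambda B)$ over the eigenvalues $\lambda$ of $W'$, and similarly for $\cH_0$. Hence
\begin{equation}\label{eq:big}
\frac{|\det\cH|}{|\det\cH_0|}\,e^{-N|\omega|^2/4}=e^{N(\Tr\varphi(\Lambda)-\Tr\varphi(\Lambda_0))}\prod_ab_a^M|F_0(z_a)| .
\end{equation}
The function $\varphi$ extends analytically, with a uniform bound, to a fixed neighborhood of the spectrum of $\Lambda_0$. Expanding to second order gives
\[
\Tr\varphi(\Lambda)-\Tr\varphi(\Lambda_0)=\sum_{j,a}b_a(e_j^0\cdot\xi_a)^2\,\frac{\varphi'(\kappa_j)-\omega_a/2}{\kappa_j-\omega_a}+O(|t|^3).
\]
By regularity, $\varphi'(\kappa_j)=m(\kappa_j)+o(1)$. For $\omega\in[-2,2]$, real $\kappa\notin[-2,2]$ and $\rho=1/m(\kappa)$, we have
\[
\frac{m(\kappa)-\omega/2}{\kappa-\omega}=\Re\frac{m(\kappa)-\zeta(\omega)}{\kappa-\omega}=-\Re\frac1{\overline{\zeta(\omega)}\rho-1}.
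\]
Since $K\to K_\chi$, Lemma \ref{lem:roots} and \eqref{eq:pencil} give
\[
\Tr\varphi(\Lambda)-\Tr\varphi(\Lambda_0)=-\sum_ab_a\Re\,\xi_a^\T\big(\overline{\zeta(\omega_a)}S-A\big)^{-1}\xi_a+o(|t|^2).
\]
Subtract $\frac12\sum_a(|\xi_a|^2+\gamma_a^2)$ and apply Lemma \ref{lem:theta}. This gives the exponential factor in the statement.

\emph{Step 3: the determinant of bounded size.}
Let $e_j$ and $e_{r+a}$ be the vectors of $(L,B)$ belonging to $\tilde\kappa_j$ and $z_a$. With $\phi$ as in \eqref{eq:phi},
\[
\cG X=\sum_{j\le r}e_je_j^\T X\,\Upsilon(\tilde\kappa_j)+\sum_ae_{r+a}e_{r+a}^\T X\,\Upsilon(z_a),\qquad
\Upsilon(z)=x(z-W')^{-1}x^\T=\int\frac{\phi\phi^\T(\lambda)}{z-\lambda}\,d\nu'(\lambda).
\]
The matrices $\Upsilon(\tilde\kappa_j)$ are bounded. Put $\mathsf m_a=P_1(z_a)/P_0(z_a)$. By \eqref{eq:cramer},
\begin{equation}\label{eq:ups}
\Upsilon(z_a)=\mathsf m_a|u'|^2\phi\phi^\T(z_a)+\int\frac{\phi\phi^\T(\lambda)-\phi\phi^\T(z_a)}{z_a-\lambda}\,d\nu'(\lambda),
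\end{equation}
and the integral is bounded.

Regard the $\mathsf m_a$ as free variables. Each multiplies a matrix of rank at most one in \eqref{eq:border}, so $\mathcal Q$ is affine in each of them. Define the $c_\iota$ by
\[
\pm\frac{\prod_ab_a^r}{\Delta(b)\det q_N}\,\mathcal Q=\sum_\iota c_\iota\prod_a\mathsf m_a^{\iota_a},
\]
with the sign chosen below. Together with \eqref{eq:border} and Step 2, this proves the identity in the lemma.

Let $\mathsf m\in\{0,1\}^d$ and expand $\mathcal Q$ over permutations. For each pair $a<a'$, a non-zero term contains either the corresponding diagonal entry of $T_{22}$, or one entry of $T_{21}$ and one of $\cG T_{12}$. So $|\mathcal Q|$ is bounded by the right-hand side of \eqref{eq:coef1} at these points. Its values there determine the coefficients, and \eqref{eq:coef1} follows.

Now let $\omega$ lie in a compact subset of $\mathcal O$. Then $e_{r+a}$ is, up to $o(1)$, the $(r+a)$-th coordinate vector times $\pm b_a^{-1/2}$. Also, the sum over $j\le r$ in $\cG$ is within $o(1)$ of the same sum for $(K,A)$. So for bounded $\mathsf m$, the matrix in \eqref{eq:border} is block diagonal up to $o(1)$. One block consists of the first $r$ rows of $X$ and the border, and has determinant $\pm\det q_N$. One block is $T_{22}$. The others correspond to the rows $r+a$ of $X$. For the appropriate choice of sign we get
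\[
\sum_\iota c_\iota\prod_a\mathsf m_a^{\iota_a}=\Delta(\omega)\prod_a\det\big(b_a+(K-\omega_aA)\Upsilon(z_a)\big)+o(1),
\]
with $\Upsilon(z_a)$ given by \eqref{eq:ups}.

At the cost of a further $o(1)$, replace $(b_a,K,z_a,\nu',|u'|)$ by $(s_{r+a},K_\chi,\omega_a,\mu,1)$. The $a$-th factor is then an affine function of $\mathsf m_a$ with real coefficients. To prove \eqref{eq:coef2} it remains to show that its value at $\mathsf m_a=\zeta(\omega_a)$ is $\Theta_a(\omega_a)$.

For that value, \eqref{eq:ups} is the limit of $\int\phi\phi^\T(\lambda)(z-\lambda)^{-1}d\mu(\lambda)$ as $z\to\omega_a$ from the lower half-plane. We have $(K_\chi-zA)\phi(\lambda)=g-(z-\lambda)A\phi(\lambda)$ and $\int\phi\phi^\T d\mu=I$. So \eqref{eq:m} and Lemma \ref{lem:roots} give
\[
(K_\chi-zA)\int\frac{\phi\phi^\T(\lambda)}{z-\lambda}\,d\mu(\lambda)=g\int\frac{\phi(\lambda)^\T}{z-\lambda}\,d\mu(\lambda)-A=gg^\T\Big(\frac S{m(z)}-A\Big)^{-1}-A .
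\]
Since $1/m(z)\to\overline{\zeta(\omega_a)}$, the factor equals $\Theta_a(\omega_a)$.
\end{proof}

\subsection{Evaluation of the integral}\label{sub:end}

We now combine the estimates above.

\begin{proof}[Proof of Proposition \ref{prop:UB}]
By rotational invariance of $W'$, the expectation over $W'$ in \eqref{eq:KR} depends on $y$ only through $\gamma=yu$. The density of $\gamma$ is
\[
(1+o(1))\Big(\frac N{2\pi}\Big)^{d/2}(1-|\gamma|^2)^{(N-d-2)/2}.
\]
Under \eqref{eq:good} this is at most $(1+o(1))(N/2\pi)^{d/2}e^{-N|\gamma|^2/2}$. Substitute $\gamma_a=\delta_a\theta_a/\sqrt N$, so that $t=\theta/\sqrt N$ and the factors $|\delta_a|$ cancel. By \eqref{eq:CN} and Lemma \ref{lem:det},
\begin{equation}\label{eq:I}
\E\,\cN(\chi,\psi)\le(1+o(1))\int_{\R^d}\mathcal I_N(\theta)\frac{d\theta}{(2\pi)^{d/2}},
\end{equation}
where
\[
\mathcal I_N(\theta)=\frac1{Z_0}\E\int\one_*\,\psi(\omega)\,e^{-\frac12\sum_a(|\Theta_a(\omega_a)|^2+o(1))\theta_a^2}\,|\mathcal P|\,d\omega .
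\]

We first bound $\mathcal I_N$ up to a constant. By \eqref{eq:coef1} and the bound $|z-\omega|\le c|\theta|^2/N$,
\[
|\mathcal P|\le c(1+|\theta|)^c\sum_{l\in\mathbb Z^d,\ |l|\le c(1+|\theta|^2)}\cM(\omega+l/N).
\]
The arguments of $\cM$ lie in $[-4,4]^d$, by \eqref{eq:good}. Recall that the $|\Theta_a|$ are bounded below. By Lemma \ref{lem:max}, any measurable set $U$ of values of $\omega$ contributes at most
\begin{equation}\label{eq:crude}
c\,e^{-|\theta|^2/c}\max_{|l|\le c(1+|\theta|^2)}\int_{U+l/N}\tilde p
\end{equation}
to $\mathcal I_N(\theta)$. In particular, $\mathcal I_N$ is dominated by an integrable function that does not depend on $N$.

Now fix $\theta$ and $\varepsilon>0$. By the Vitali covering theorem there are finitely many disjoint closed cubes in $\mathcal O$, of total $\mu^{\otimes d}$-measure at least $1-\varepsilon$, each inside an open neighborhood given by Lemma \ref{lem:phase}. By \eqref{eq:crude}, their complement contributes at most $c\varepsilon+o(1)$.

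Let $U$ be one of the cubes, and let $j$ be the corresponding integer. By \eqref{eq:coef2} and Lemma \ref{lem:phase}, for large $N$ we have on $U$ that
\[
|\mathcal P|\le|\Delta(z)|\prod_a|\Theta_a(z_a)F_j(z_a)|+2\varepsilon\cM(z).
\]
For fixed $W'$, change variables from $\omega$ to $z$. By \eqref{eq:coef2} this map is injective on $U$, with Jacobian $1+o(1)$. Its image lies within distance $c|\theta|^2/N$ of $U$. After enlarging the domain to this deterministic neighborhood, we drop $\one_*$ and take expectations. By \eqref{eq:palm}, \eqref{eq:Z} and Lemma \ref{lem:max}, summing over the cubes gives
\[
\limsup_{N\to\infty}\mathcal I_N(\theta)\le\int\psi(\omega)\prod_a|\Theta_a(\omega_a)|\,e^{-|\Theta_a(\omega_a)|^2\theta_a^2/2}\,d\mu^{\otimes d}(\omega)+c\varepsilon .
\]
Let $\varepsilon\to0$ and apply the reverse Fatou lemma in \eqref{eq:I}. The proposition follows, because $\int_\R|\Theta|e^{-|\Theta|^2\theta^2/2}d\theta=\sqrt{2\pi}$ for every $\Theta\ne0$.
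\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:count} and \ref{thm:energy}]
The case $r=0$ was treated in Section \ref{sec:prelim}, and the case $d=0$ follows from Theorem \ref{thm:trivial}(a). So let $r,d\ge1$.

By Lemma \ref{lem:morse}, $f$ is almost surely a Morse function on a compact manifold, so its critical points are stable under small perturbations. We can therefore choose $b_a$ as in \eqref{eq:perturb}, so close to $s_{r+a}$ for each $N$ that the following holds with probability at least $1-1/N$. The critical points of the original and the perturbed function are in bijection, and corresponding values differ by at most $1/N$. It thus suffices to treat the perturbed function.

Let $\cN=\sum_\chi\cN(\chi,1)=(2N)^{-d}\one_{\cE_N}|\Crit_N|$. Proposition \ref{prop:LB} gives $\cN\ge(2^r-o(1))\one_{\cE_N}$ almost surely, and Proposition \ref{prop:UB} gives $\limsup\E\,\cN\le2^r$. Hence $\cN\to2^r$ in $L^1$. This proves Theorem \ref{thm:count}.

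Next apply Proposition \ref{prop:UB} to $\psi$ and to $1-\psi$, for all types. The upper bounds add up to $2^r=\lim\E\,\cN$, so each of them is a limit. Since $\cN\to2^r$ in $L^1$, the pair $(\chi,\omega)$ of a uniformly chosen critical point converges in law to the product of the uniform measure on $\{-1,1\}^r$ and $\mu^{\otimes d}$. Finally, by \eqref{eq:good} and Proposition \ref{prop:trivial}, on $\cE_N$ every critical point of type $\chi$ satisfies
\[
f(\tau)=f_0(x_\chi)+\frac12\sum_ab_a\omega_a=\sum_{i\le r}\chi_is_i+\frac12\sum_as_{r+a}\omega_a+o(1).
\]
This proves Theorem \ref{thm:energy}.
\end{proof}

\end{document}
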